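# Can Heritability Be Estimated From GWAS Summary Statistics Without a Reference Panel?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the reference panel in linkage disequilibrium (LD) score regression is needed at all. In the random-effects model with $p$ $C$-dependent single-nucleotide polymorphisms (SNPs), the limiting covariance of the z-scores determines the heritability. Under stationary LD, we obtain a root-$n$ consistent estimator from the z-scores alone. Without stationarity, we prove that no consistent estimator exists once $C$ exceeds a constant, and that no estimator converges faster than $(\log p)^{-4}$ when $C\ge7$. These bounds hold for Gaussian designs, and for diploid genotypes if the z-scores carry an arbitrarily small fixed recording error. In contrast, a single unphased reference genome gives the root-$n$ rate, both for heritability and for genetic covariance with unknown sample overlap.

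**Key words and phrases:** consistency, Gaussian mixture, genetic covariance, heritability, identifiability, minimax lower bound, reference panel

## 1. Introduction

Genome-wide association studies (GWAS) report marginal statistics for millions of SNPs, while the underlying genotypes usually remain private. LD score regression (LDSC; Bulik-Sullivan et al. (2015a,b)) converts these statistics into estimates of heritability and genetic covariance. It requires a second input, a reference panel from which LD is estimated. So do the GWASH estimator (Schwartzman et al. (2019)) and high-definition likelihood (Ning, Pawitan and Shen (2020)).

Existing theory assumes that this input is available. Jiang et al. (2023) proved consistency and asymptotic normality of LDSC for $C$-dependent SNPs with known LD scores, and discussed panels at least comparable in size to the GWAS. Xue and Zhao (2023) analyzed estimated LD scores when the panel size tends to infinity. Azriel, Davenport and Schwartzman (2025) treated general dependence, taking the panel to be as large as the GWAS. Impossibility results for an unknown design covariance (Verzelen and Gassiat (2018); Kong and Valiant (2018)) concern unstructured covariances and a sample size $n$ much smaller than $p$. They do not cover bounded-range LD with $n$ proportional to $p$.

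However, the z-scores are themselves correlated through LD, so they might serve as their own reference. In this paper, we show that they can when LD is stationary, but not in general. The negative result holds even if the LDSC model is correct and the LD blocks are bounded and have known boundaries. It rests on two ensembles of LD matrices that, under different heritabilities, give exactly the same limiting law of z-scores. We then show that one reference genome is enough. To our knowledge, the question has not been considered before.

### 1.1 Summary statistics without a reference panel

A standardized genotype vector is $x=(H+\tilde H)/\sqrt2$, where $H$ and $\tilde H$ are independent and identically distributed (i.i.d.) haplotypes. Each $H_j$ is a standardized Bernoulli$(f_j)$ variable, with known $f_j\in[f_0,1/2]$ and fixed $f_0>0$. The LD matrix $R=(r_{jk})=\mathrm{cov}(x)=\mathrm{cov}(H)$ is unknown. By a *Gaussian design*, we mean that $x\sim N(0,R)$ instead.

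The $n\times p$ matrix $X$ has i.i.d. rows distributed as $x$, and
$$\phi=X\beta+\epsilon,\qquad \epsilon\sim N\{0,(1-h^2)I_n\},\qquad n/p\to\tau\in(0,1],$$
with $X,\beta,\epsilon$ independent. Following Jiang et al. (2023), each SNP is causal independently with probability $\omega>0$. Given the $m$ causal SNPs, their effects are i.i.d. $N(0,h^2/m)$, and the other effects are zero. The case $\omega=1$ is the LDSC model. We observe
$$z=n^{-1/2}X'\phi+\eta\zeta,\tag{1.1}$$
where $\zeta\sim N(0,I_p)$ is an independent recording error and $\eta\ge0$ is fixed and known. We need $\eta>0$ only in the lower bounds for discrete genotypes.

For two traits, we observe vectors $z_1,z_2$ of the form (1.1), with independent recording errors and sample sizes satisfying $n_r/p\to\tau_r\in(0,1]$. The studies share $n_{\rm o}$ subjects, each of whose two residuals are jointly normal with covariance $\rho_{\rm e}$. The pairs of causal indicators are i.i.d. across SNPs, and a SNP is causal for both traits with positive probability. Given the indicators, the effect pairs $(\beta_j,\gamma_j)$ are independent centered normal vectors. The quantities $h_1^2$, $h_2^2$ and $\rho_{\rm g}$ are divided equally among the SNPs causal for trait 1, trait 2 and both traits, respectively. We assume that this specification is valid with probability tending to one, as it is under condition (2.8) of Jiang et al. (2023).

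### 1.2 Illustrations

Put
$$a=nh^2/p,\qquad s_a(\lambda)=\lambda+a\lambda^2,$$
and let $g_a$ be the inverse of $s_a$ on $[0,\infty)$. The usual approximation to the law of $z$, for $\eta=0$, is $N(0,\Sigma)$ with $\Sigma=s_a(R)$ (Ning, Pawitan and Shen (2020)). Because $\mathrm{tr}\,g_a(\Sigma)$ is strictly decreasing in $a$, the equation $\mathrm{tr}\,g_a(\Sigma)=p$ determines $a$. Thus, no change in LD can conceal a change in heritability from someone who knows $\Sigma$.

The difficulty is that each LD block is observed only once. If a block has a random covariance $\Sigma$, its characteristic function is $\mathrm E\exp(-v'\Sigma v/2)$, which records only the laws of the individual quadratic forms $v'\Sigma v$. For example, a uniformly rotated $\mathrm{diag}(\sigma_1,\sigma_2)$ cannot be distinguished from $(\sigma_1\cos^2\theta+\sigma_2\sin^2\theta)I_2$ with $\theta$ uniform. This nonidentifiability is known (Letac and Massam (2018)). It does not answer our question, because every realization of $g_a(\Sigma)$ must have unit diagonal, and rotations generally destroy that property. Our main task is to meet this constraint for two values of $a$ at once.

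## 2. Asymptotic theory

We first state four lemmas, and then turn to heritability and genetic covariance. All proofs are in the Supplementary Material below. Throughout, $C$ is fixed, and $K,c$ denote positive constants that do not depend on $p$.

### 2.1 Definitions and key lemmas

**Definition 2.1** (Jiang et al. (2023)). The SNPs are *$C$-dependent* if groups of SNPs at pairwise index distances greater than $C$ are mutually independent.

**Definition 2.2.** A $d\times d$ matrix is *realizable* if it is the covariance matrix of a random vector $H\in\{-1,1\}^d$ having the same law as $-H$.

A realizable matrix is thus the LD matrix of $d$ SNPs with allele frequencies $1/2$. The first lemma is the central construction.

**Lemma 1.** For each $a_0\in(0,1]$, there are an integer $d$ and a neighborhood of $a_0$ with the following property. For any $a,\tilde a$ in the neighborhood, there are random realizable $d\times d$ matrices $R,\tilde R$ such that the mixtures $\mathrm E\,N\{0,s_a(R)\}$ and $\mathrm E\,N\{0,s_{\tilde a}(\tilde R)\}$ are equal.

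With blocks of only eight SNPs, the mixtures can still be made very close.

**Lemma 2.** For each $a_0\in(0,1]$, there are $c,K$ and a neighborhood of $a_0$ with the following property. If $L\ge1$ is an integer and $a,\tilde a$ in the neighborhood satisfy $|a-\tilde a|\le cL^{-4}$, there are random realizable $8\times8$ matrices for which the two mixtures have total variation distance at most $K(0.9)^L$.

The next lemma connects these mixtures to the actual z-scores.

**Lemma 3.** Fix $d$ and $\eta>0$. Let $\omega=1$, and let $h^2$ lie in a compact subset of $(0,1)$. Suppose that $x$ consists of independent, symmetrically distributed blocks of at most $d$ SNPs. Let $z^\circ\sim N\{0,s_a(R)+\eta^2I\}$. Then there is $c>0$ such that, for all large $p$, uniformly over such models and Borel sets $\mathcal A$,
$$\mathrm P(z^\circ\in\mathcal A)\ge3/8\quad\Longrightarrow\quad \mathrm P(z\in\mathcal A)\ge c.$$
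For Gaussian designs, this holds for every $\eta\ge0$.

For the upper bounds, put $c_{rr}=1$, $a_{rr}=n_rh_r^2/p$, $c_{12}=(\rho_{\rm g}+\rho_{\rm e})n_{\rm o}/\sqrt{n_1n_2}$ and $a_{12}=\rho_{\rm g}\sqrt{n_1n_2}/p$.

**Lemma 4.** Suppose that the SNPs are $C$-dependent. For $1\le r\le s\le2$, uniformly over nonrandom matrices $B$ whose bandwidth and entries are bounded by a constant,
$$p^{-1}z_r'Bz_s=p^{-1}\mathrm{tr}\{B(c_{rs}R+a_{rs}R^2+\eta^21_{r=s}I)\}+O_{\rm P}(p^{-1/2}).$$

### 2.2 Heritability

*1. Stationary LD.* Define
$$\hat c_k=\frac1p\sum_{j=1}^{p-k}z_jz_{j+k}-\eta^21_{k=0},\qquad \hat s(t)=\max\Big(0,\sum_{|k|\le2C}\hat c_{|k|}e^{ikt}\Big).$$
Let $\hat a$ minimize $|(2\pi)^{-1}\int_{-\pi}^{\pi}g_b\{\hat s(t)\}dt-1|$ over $b\in[0,2]$.

**Theorem 1.** Suppose that the SNPs are $C$-dependent and $r_{jk}=r(j-k)$, where the unknown function $r$ does not depend on $p$. Then $p\hat a/n=h^2+O_{\rm P}(n^{-1/2})$.

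*2. General $C$-dependent SNPs.* Fix $h^2\in(0,1)$, let $\omega=1$, and define
$$\mathcal R_p(C,\delta)=\inf_{T}\ \sup\ \mathrm P\{|T(z)-t|\ge\delta/2\}.$$
The infimum is over all estimators. The supremum is over all $C$-dependent genotype laws with $f_j=1/2$, and over the two values $t\in\{h^2,h^2+\delta\}$ of the true heritability.

**Theorem 2.** There are $C_0$ and $\delta_0>0$, depending only on $\tau$ and $h^2$, such that
$$\liminf_{p\to\infty}\mathcal R_p(C,\delta)>0$$
for all $C\ge C_0$, $0<\delta\le\delta_0$ and $\eta>0$. In particular, no estimator based on $z$ alone is consistent for all $C$-dependent designs.

Our $C_0$ is very large. The next result shows that polynomial rates are already impossible at a short range.

**Theorem 3.** There is $c>0$ such that, for all $C\ge7$ and $\eta>0$,
$$\liminf_{p\to\infty}\mathcal R_p\{C,c(\log p)^{-4}\}>0.$$

Both theorems also hold for $C$-dependent Gaussian designs, with any $\eta\ge0$.

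*3. One reference genome.* Suppose that we also observe the genotype $x$ of one independent individual. The product $D_j=H_j\tilde H_j$ is observable without phasing. It equals $f_j/(1-f_j)$, $-1$ or $(1-f_j)/f_j$ when the allele count is 0, 1 or 2. Define
$$\hat\mu_2=1+\max\Big(0,\frac1p\sum_{0<|j-k|\le C}D_jD_k\Big),\qquad \hat h^2=\frac{z'z-p(1+\eta^2)}{n\hat\mu_2}.\tag{2.1}$$

**Theorem 4.** Uniformly over $C$-dependent genotype laws, $\hat h^2=h^2+O_{\rm P}(n^{-1/2})$. The same holds for Gaussian designs, with $D_j=(x_j^2-1)/\sqrt2$.

The ingredients of (2.1) are known. It has the form of GWASH, and $D_j$ is the dominance coding, whose correlations are the $r_{jk}^2$ (e.g., Zhu et al. (2015)). Lynch (2008) estimated LD from the zygosity of one individual; see also Sved (2011). Combining Theorem 4 with the lower bounds gives the following.

**Corollary 1.** In the settings of Theorems 2 and 3, the smallest panel size that permits consistent estimation is exactly one when $C\ge C_0$. The smallest that permits a polynomial rate is exactly one when $C\ge7$.

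### 2.3 Genetic covariance

Let $\mu_k=\mathrm{tr}(R^k)/p$. From the one reference genome, form
$$\hat B=(x_jx_k1_{|j-k|\le C})_{j,k}-\hat\mu_2I,\qquad \Gamma_{rs}=p^{-1}(z_r'\hat Bz_s-\eta^21_{r=s}\mathrm{tr}\,\hat B).$$
With $\hat h_1^2$ given by (2.1), put $\hat\rho_{\rm g}=\sqrt{n_1/n_2}\,\hat h_1^2\,\Gamma_{12}/\Gamma_{11}$. This estimator uses neither $n_{\rm o}$ nor $\rho_{\rm e}$.

**Theorem 5.** Suppose that the genotypes are $C$-dependent, $h_1^2>0$, and $\liminf(\mu_3-\mu_2^2)>0$. Then $\hat\rho_{\rm g}=\rho_{\rm g}+O_{\rm P}(p^{-1/2})$.

For their root-$n$ results, Jiang et al. (2023) require the LD scores $l_j=(R^2)_{jj}$ to have variance bounded away from zero. Our condition is weaker, because $l_j^2\le(R^3)_{jj}$ by the Cauchy–Schwarz inequality. For example, independent pairs of SNPs with correlation $r$ have constant LD scores, but $\mu_3-\mu_2^2=r^2-r^4$. If $\mu_3=\mu_2^2$, then $R^2=\mu_2R$, and $c_{12}R+a_{12}R^2$ confounds overlap with genetic covariance even when $R$ is known.

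## 3. Discussion

Within the model of Jiang et al. (2023), external LD information is necessary, but one genome supplies enough of it. The reason is that a diploid genome contains two independent draws with covariance $R$. The z-scores give a single draw, whose covariance is distorted by the unknown heritability.

Our results have limitations. We have not determined whether consistent estimation is possible for small $C$, or whether the exponent 4 in Theorem 3 is sharp. For discrete genotypes, the lower bounds do not cover z-scores recorded without error. Finally, Theorems 4 and 5 assume known allele frequencies, random mating and a reference individual from the study population. Their constants grow with $C$, so they should not be read as a recommendation to use very small panels.

## Supplementary Material

Auxiliary notation is local to each section. We write $\mathrm{Sym}_k$ for the space of real symmetric $k\times k$ matrices.

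### S1. Proof of Lemma 1

We use covariances $A\otimes I+uu'\otimes Y$, with $Y$ a randomly rotated $14\times14$ matrix. Each quadratic form involves $Y$ through only one vector, which leaves freedom in its spectrum. Steps 1 and 2 make the diagonal of the corresponding LD matrix depend only on its trace. Steps 3–5 adjust that trace without changing the mixture.

**Step 1: A frame with a nonrandom diagonal.** Let $q=270$, and let $\Pi_1,\dots,\Pi_{18}$ project $\mathbb R^q$ onto disjoint groups of 15 coordinates. Let $\mathcal N_0$ be their span. For a subspace $\mathcal N\subset\mathrm{Sym}_q$, let $\mathcal W(\mathcal N)$ be the set of traceless elements of $\mathcal N\otimes\mathrm{Sym}_{14}$.

We claim that there are a power of two $J$ and a neighborhood $\mathcal U$ of $\mathcal N_0$, among 18-dimensional subspaces, such that every $\mathcal N\in\mathcal U$ admits a $J\times14q$ matrix $U$ with
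$$U'U=I,\qquad \mathrm{diag}(UBU')=0\quad\text{for all }B\in\mathcal W(\mathcal N).\tag{S1}$$
This is a simultaneous zero-diagonal problem (cf. Damm and Fassbender (2019)). The vectors used below satisfy conditions of the type of Knill and Laflamme (1997).

Identify $w\in\mathbb R^q\otimes\mathbb R^{14}$ with $15\times14$ matrices $E_1,\dots,E_{18}$, and let $Z=\{w:E_m'E_m=I\text{ for all }m\}$. For $B=\sum_m\Pi_m\otimes Y_m$ and $w\in Z$, we have $w'Bw=\mathrm{tr}(B)/15$. Hence, the forms in $\mathcal W(\mathcal N_0)$ vanish on $Z$.

Conversely, suppose that a quadratic form vanishes on $Z$. Expand it into terms indexed by pairs of columns of the $E_m$. Changing the signs of single columns shows that each term involving two distinct columns vanishes by itself. Its matrix is zero if the columns belong to different $E_m$. If they belong to the same $E_m$, the term vanishes on all orthogonal pairs, so its matrix is scalar. In the remaining sum, one column can be changed from any unit vector to any other, while the other 13 columns of its block stay orthogonal to both. These terms therefore have scalar matrices too. Thus, the form lies in $\mathcal W(\mathcal N_0)$.

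It follows that $\{ww':w\in Z\}$ spans $\mathcal W(\mathcal N_0)^\perp$. Choose finitely many $w_j\in Z$ that give a spanning set, and close this collection under signed permutations of the rows and of the columns of each $E_m$. Then $\sum_jw_jw_j'$ is a positive multiple of $I$.

For nonzero $B\in\mathcal W(\mathcal N_0)$, we have $Bw_j=(E_mY_m)_m\ne0$. The equations $w'Bw=0$, with $B$ running through a basis, therefore have independent gradients at $w_j$. The space $\mathcal W(\mathcal N)$ varies continuously near $\mathcal N_0$. By the implicit function theorem, it has common zeros $\tilde w_j$ close to $w_j$. The matrices $\tilde w_j\tilde w_j'$ lie in $\mathcal W(\mathcal N)^\perp$, and they span it because rank cannot drop under a small perturbation. This space contains $I$. Hence $I=\sum_jc_j\tilde w_j\tilde w_j'$, with coefficients close to the original positive ones. Take the $\sqrt{c_j}\tilde w_j'$ as the rows of $U$, adding zero rows to reach a power of two. This proves (S1).

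**Step 2: A suitable rank-one perturbation.** We find $A\succeq3I_q$, $u\in\mathbb R^q$ and $x_0>0$ with the following property. For any $\xi_1,\dots,\xi_9\in[0,x_0]$ and $a,\tilde a$ near $a_0$, some $\mathcal N\in\mathcal U$ contains all the matrices
$$g_b(A+\xi_iuu')-g_b(A),\qquad b\in\{a,\tilde a\},\quad 1\le i\le9.\tag{S2}$$

Write $A=\mathrm{diag}(\alpha_i)-I/(4a_0)$ and $F(x,\theta)=\{\mathrm{diag}(\alpha_i)+\theta I+xuu'\}^{1/2}$. With $\theta_b=1/(4b)-1/(4a_0)$,
$$g_b(A+xuu')=b^{-1/2}F(x,\theta_b)-I/(2b).$$
Put $\ell_i(t)=u_i/(\alpha_i+t)$ and $G(t)=\sum_iu_i^2/(\alpha_i+t)$. The integral formula for the square root and the Sherman–Morrison identity give
$$F(x,\theta)-F(0,\theta)=\frac1\pi\int_0^\infty t^{1/2}\,\frac{x\,\ell(t+\theta)\ell(t+\theta)'}{1+xG(t+\theta)}\,dt.$$
Differentiate, and integrate the $\theta$-derivative by parts. The matrices $\partial_x^mF(0,0)$ and $\partial_\theta\partial_x^mF(0,0)$, for $1\le m\le9$, then have the same span as
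$$N_m^+=\int_0^\infty t^{1/2}G^{m-1}\ell\ell'\,dt,\qquad N_m^-=\int_0^\infty t^{-1/2}\{G(0)-G\}^{m-1}\ell\ell'\,dt.$$

Take a concave piecewise linear function on $(0,\infty)$ with the 18 slopes $\pm1/(2m)$. Choose 15 distinct points $(e_i,e_i^*)$ in the interior of each piece of its graph, one piece for each coordinate group. Set $\alpha_i=L^{e_i}$ and $u_i^2=L^{e_i+e_i^*}$, and let $L\to\infty$.

Fix $m$. By concavity, $u_i^2/\alpha_i=\kappa\varepsilon_i\alpha_i^{-1/(2m)}$ for some $\kappa=\kappa(L,m)>0$. Here, $\varepsilon_i=1$ in the group with slope $-1/(2m)$, and $\varepsilon_i\to0$ elsewhere. Let $\chi(s)=s^{1/(2m)}/(1+s)$ and $\psi(s)=s^{1/2+1/(4m)}/(1+s)$. The powers of $t$ cancel, leaving
$$\kappa^{-m}(N_m^+)_{ij}=\sqrt{\varepsilon_i\varepsilon_j}\int_0^\infty\psi(t/\alpha_i)\psi(t/\alpha_j)\Big\{\sum_l\varepsilon_l\chi(t/\alpha_l)\Big\}^{m-1}\frac{dt}t.$$
Both $\chi$ and $\psi$ vanish like powers at zero and infinity, and ratios of distinct $\alpha_i$ tend to zero or infinity. By dominated convergence, $\kappa^{-m}N_m^+$ tends to a positive multiple of the projection onto that group. The substitutions $t\mapsto1/t$ and $\alpha_i\mapsto1/\alpha_i$, with the ratios $u_i^2/\alpha_i$ held fixed, give the same conclusion for $N_m^-$ and the group with slope $1/(2m)$. Fix $L$ so large that the span lies in the interior of $\mathcal U$ and $A\succeq3I$.

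Now let $\mathcal N$ be the span of the divided differences
$$F[0,\xi_1,\dots,\xi_m;\theta_a],\qquad F[0,\xi_1,\dots,\xi_m;\theta_a,\theta_{\tilde a}],\qquad1\le m\le9,$$
with repeated nodes allowed. Newton's interpolation formula shows that $\mathcal N$ contains (S2). As the nodes tend to zero, these matrices tend to the above derivatives divided by $m!$. Thus, $\mathcal N\in\mathcal U$ for small $x_0$ and for $a,\tilde a$ near $a_0$.

**Step 3: Three pairs with the same trace.** Let $\Gamma_b(x)=\mathrm{tr}\,g_b(A+xuu')$. This function is analytic on $[0,\infty)$, with positive derivative. We claim that there are three pairs $(x_i,y_i^0)\in(0,x_0)^2$ with a common value $c_0$ of $\Gamma_{a_0}(x_i)+\Gamma_{a_0}(y_i^0)$, such that the points $(x_i+y_i^0,\,x_iy_i^0)$ are not collinear.

Suppose not, and let $\rho=1/\Gamma_{a_0}'$. Along every solution of $\dot x=\rho(x)$, $\dot y=-\rho(y)$ in $(0,x_0)^2$, the point $(x+y,xy)$ then stays on a line. The determinant of its velocity and acceleration is
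$$\rho(x)\rho(y)\big[(x-y)\{\rho'(x)+\rho'(y)\}-2\{\rho(x)-\rho(y)\}\big],$$
so the bracket vanishes identically. Differentiating it twice in $x$ gives $\rho'''=0$. By analyticity, $\rho$ is a polynomial of degree at most two on $[0,\infty)$. Hence, $\Gamma_{a_0}$ is linear or $O(\log x)$ at infinity. But one eigenvalue of $A+xuu'$ is $x|u|^2+O(1)$ and the others are bounded, so $\Gamma_{a_0}(x)\sim|u|\sqrt{x/a_0}$. This is a contradiction.

**Step 4: Equal laws of quadratic forms.** For $(a,\tilde a,c,\tilde c)$ near $(a_0,a_0,c_0,c_0)$, define $y_i$ and $\tilde y_i$ by
$$\Gamma_a(x_i)+\Gamma_a(y_i)=c,\qquad \Gamma_{\tilde a}(x_i)+\Gamma_{\tilde a}(\tilde y_i)=\tilde c.$$
The triangles with vertices $(x_i+y_i,x_iy_i)$ and $(x_i+\tilde y_i,x_i\tilde y_i)$ both contain the centroid of the triangle in Step 3. There are therefore probability vectors $(\pi_i)$ and $(\tilde\pi_i)$ such that, for all $t$,
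$$\sum_{i=1}^3\pi_i(t+x_i)(t+y_i)=\sum_{i=1}^3\tilde\pi_i(t+x_i)(t+\tilde y_i).\tag{S3}$$

Let $\xi_1,\dots,\xi_9$ list the $x_i$, $y_i$ and $\tilde y_i$. With probability $\pi_i$, delete $x_i$ and $y_i$ from the list. Let $Y\in\mathrm{Sym}_{14}$ have each of the seven remaining entries as an eigenvalue twice, with independent Haar-distributed eigenvectors. Define $\tilde Y$ likewise, deleting $x_i$ and $\tilde y_i$ with probability $\tilde\pi_i$.

For a unit vector $v$, the variable $v'Yv$ is an average of the seven entries with Dirichlet$(1,\dots,1)$ weights $W_l$. Its conditional law is a B-spline (Curry and Schoenberg (1966)). The classical identity $\mathrm E(t+\sum W_l\xi_l)^{-7}=\prod(t+\xi_l)^{-1}$, taken over those seven entries, gives
$$\mathrm E(t+v'Yv)^{-7}=\frac{\sum_i\pi_i(t+x_i)(t+y_i)}{\prod_{l=1}^9(t+\xi_l)},\qquad t>0.$$
By (S3), $\tilde Y$ gives the same function. Expansion in $1/t$ shows that all moments agree. The variables are bounded, so
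$$v'Yv\overset{\rm d}=v'\tilde Yv\quad\text{for every }v.\tag{S4}$$

**Step 5: Unit diagonal and realizability.** Let $U$ correspond to the space $\mathcal N$ of Step 2, and take $a,\tilde a\le2$. Put
$$\Sigma=A\otimes I+uu'\otimes Y,\qquad M=Ug_a(\Sigma)U'+g_a(3)(I-UU').$$
Define $\tilde\Sigma$ and $\tilde M$ from $\tilde Y$ and $\tilde a$, using the same $U$. We have $I\preceq M\preceq\Lambda I$, where $\Lambda=\|A\|+x_0|u|^2$, and
$$s_a(M)=U\Sigma U'+3(I-UU').\tag{S5}$$
The spectral decomposition of $Y$ and (S2) show that $g_a(\Sigma)-g_a(A)\otimes I\in\mathcal N\otimes\mathrm{Sym}_{14}$, and similarly for $\tilde\Sigma$. The traces
$$\mathrm{tr}\,g_a(\Sigma)=4c+2\sum_i\Gamma_a(\tilde y_i),\qquad \mathrm{tr}\,g_{\tilde a}(\tilde\Sigma)=4\tilde c+2\sum_i\Gamma_{\tilde a}(y_i)$$
are nonrandom. Two realizations of $g_a(\Sigma)$ thus differ by an element of $\mathcal W(\mathcal N)$. By (S1), $M$ has a nonrandom diagonal, and so does $\tilde M$.

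Let $\mu=\mathrm{tr}(M)/J$ and $\tilde\mu=\mathrm{tr}(\tilde M)/J$, with common value $\mu_0$ at $(a_0,a_0,c_0,c_0)$. Fix an integer $T\ge2J^2\Lambda$. Put $\sigma_0=s_{a_0}\{(T-\mu_0)/(T-1)\}$, $\lambda=g_a(\sigma_0)$ and $\tilde\lambda=g_{\tilde a}(\sigma_0)$. At the base point,
$$\frac{\partial(\mu,\tilde\mu)}{\partial(c,\tilde c)}=\frac2J\begin{pmatrix}2&3\\3&2\end{pmatrix}$$
is nonsingular. For all $a,\tilde a$ near $a_0$, we can therefore choose $c,\tilde c$ so that
$$\mu+(T-1)\lambda=T=\tilde\mu+(T-1)\tilde\lambda.\tag{S6}$$

Take $J$ independent copies of $M$, and shift the coordinates of the $j$th copy cyclically by $j$. Conjugate their direct sum by $Q\otimes I_J$, where $Q$ is an orthogonal matrix with entries $\pm J^{-1/2}$. Every diagonal entry of the resulting matrix $R_1$ equals $\mu$. Let $E$ be the $T\times T$ matrix with all entries $1/T$, and set
$$R=R_1\otimes E+\lambda I\otimes(I-E).$$
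By (S6), $R$ is a correlation matrix of order $d=J^2T$. Construct $\tilde R$ in the same way.

We have $s_a(R)=s_a(R_1)\otimes E+\sigma_0I\otimes(I-E)$. By (S5),
$$v's_a(R)v=k(v)+\sum_{j=1}^Jv_j'Y_jv_j,$$
where the $Y_j$ are independent copies of $Y$. The nonrandom quantities $k(v)$ and $v_j$ are the same in both constructions. By (S4), the two mixtures have the same characteristic function.

Finally, $\mu\ge1$ implies $\lambda\le1$, so $R_1-\lambda I\succeq0$. Let $e$ be uniform on $\{-1,1\}^{J^2}$, and put $w=T^{-1/2}(R_1-\lambda I)^{1/2}e$. Then $|w|^2\le\Lambda J^2/T\le1$. Given $w$, draw independent signs $H_{jl}$ with means $w_j$, for $j\le J^2$ and $l\le T$. Their joint law is symmetric, and their covariance matrix is $R$. The same construction applies to $\tilde R$. ∎

### S2. Proof of Lemma 2

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Let
$$R=\begin{pmatrix}I_4&B\\B'&I_4\end{pmatrix},\qquad B=O_1\,\mathrm{diag}(b_1,b_1,b_2,b_2)\,O_2',$$
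where $O_1,O_2$ are independent Haar orthogonal matrices and $0\le b_i\le1/4$. The mass function $2^{-8}(1+v_1'Bv_2)$, for $v_1,v_2\in\{-1,1\}^4$, realizes $R$.

Parametrize by $\alpha_i=1+a+ab_i^2$. Fix a nondegenerate compact interval $\mathcal I\subset(1+a_0,\,1+17a_0/16)$. Every $\alpha_i\in\mathcal I$ is attainable for all $a$ near $a_0$. Given $(\alpha_1,\alpha_2)$, the halves $Z_1,Z_2$ of a $N\{0,s_a(R)\}$ vector satisfy
$$\mathrm E\,e^{-(t_1|Z_1|^2+t_2|Z_2|^2)/2}=\frac1{P_a(\alpha_1)P_a(\alpha_2)},\tag{S7}$$
where
$$P_a(\alpha)=1+(t_1+t_2)\alpha+t_1t_2\Big\{\alpha^2-\frac{(1+2a)^2}a(\alpha-1-a)\Big\}.$$
Thus, $P_{\tilde a}=P_a+t_1t_2\ell$, where $\ell$ is affine in $\alpha$, with coefficients $O(|a-\tilde a|)$.

For symmetric $F(x,y)$, define
$$\mathcal DF(x,y)=\frac{F(x,x)-F(x,y)+(y-x)\partial_1F(x,y)}{(y-x)^2},$$
$$\mathcal LF(x,y)=-\ell(x)\mathcal DF(x,y)-\ell(y)\mathcal DF(y,x).$$
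By symmetry, the numerator of $\mathcal DF$ vanishes to second order on the diagonal. Hence, $\mathcal L$ preserves the space $\mathcal P_L$ of symmetric polynomials of degree at most $L$. By Taylor's theorem, $|\mathcal DF|$ is at most $3/2$ times the largest absolute second partial derivative of $F$ on $\mathcal I^2$. Markov's inequality bounds the derivative of a polynomial of degree $L$ on $\mathcal I$ by $2L^2/|\mathcal I|$ times its supremum. Therefore,
$$\|\mathcal L\|\le K|a-\tilde a|L^4\le\log2$$
in the supremum norm on $\mathcal P_L$, provided that $c$ is small.

If $F=1/\{P(x)P(y)\}$, with $P$ quadratic with leading coefficient $v$, direct substitution gives $\mathcal DF=v/\{P(x)^2P(y)\}$. Taking $P=P_a+st_1t_2\ell$, we obtain $\partial_sF=\mathcal LF$. Each Taylor coefficient in $(t_1,t_2)$ of total order at most $L$ belongs to $\mathcal P_L$. Its value under $\tilde a$ is therefore $e^{\mathcal L}$ applied to its value under $a$.

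Collect these coefficients into a vector. As $(\alpha_1,\alpha_2)$ ranges over $\mathcal I^2$, the vectors under $a$ and $\tilde a$ have two compact convex hulls. If the hulls were disjoint, separation would give $F\in\mathcal P_L$ with $\max F<\min e^{\mathcal L}F$. However, $\mathcal L1=0$ and $\|e^{\mathcal L}-I\|\le1$, so
$$\|e^{\mathcal L}F-F\|\le(\max F-\min F)/2.$$
Evaluation at a minimizer of $F$ gives a contradiction. Hence, there are two priors on $\mathcal I^2$ that match all moments of $(|Z_1|^2,|Z_2|^2)$ through order $L$. By rotation invariance, they match all moments of $(Z_1,Z_2)$ through order $2L$.

For $a,\tilde a\le2$, every covariance $\Sigma$ involved has eigenvalues in $[3/4,5]$. Expand the likelihood ratio of $N(0,\Sigma)$ to $N(0,5I)$ in Hermite polynomials. Its odd components vanish. The squared norm of its component of degree $2j$ is the coefficient of $t^j$ in $\det\{I-t(I-\Sigma/5)^2\}^{-1/2}$, which is at most $\binom{j+3}3(0.85)^{2j}$. The same bound holds for mixtures. The components of our two mixtures agree for $j\le L$, so their $L^2$ distance, and hence their total variation distance, is at most $K(0.9)^L$. ∎

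### S3. Proof of Lemma 3

**Gaussian designs.** Write $X=X_0R^{1/2}$, with $X_0$ standard normal. Put $v=R^{1/2}\beta$, $s^2=|v|^2+1-h^2$ and $V=|\phi|^2/(ns^2)$. Then $V\sim\chi_n^2/n$ is independent of $\beta$. Regressing $X_0$ on $\phi$ gives $z=R^{1/2}w+\eta\zeta$, where
$$w\mid\beta,V\sim N\{\sqrt nVv,\ V(s^2I-vv')\}.$$
We can likewise write $z^\circ=R^{1/2}w^\circ+\eta\zeta$, where $w^\circ\mid\beta\sim N(\sqrt nv,I)$.

Because $\mathrm E|v|^2=h^2$ and $\mathrm{var}(|v|^2)\le2d/p$, we have $|s^2-1|\le4\sqrt{d/p}$ with probability at least $7/8$. The hypothesis implies that $\mathrm P(z^\circ\in\mathcal A\mid\beta)\ge1/8$ with probability at least $1/4$. Independently, $|V-1|\le n^{-1/2}$ with probability at least $1/4$ for large $n$. All three events hold with probability at least $1/32$.

On their intersection, the conditional means of $w^\circ$ and $w$ differ by $O(1)$. The conditional covariance of $w$ has $p-1$ eigenvalues $1+O(p^{-1/2})$ and one eigenvalue $V(1-h^2)$. Thus, the Kullback–Leibler divergence of the law of $w^\circ$ from that of $w$ is at most $K$. Data processing gives
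$$\tfrac18\log\{1/\mathrm P(z\in\mathcal A\mid\beta,V)\}\le K+\log2,$$
which proves the Gaussian case.

**Genotypes.** It suffices to show that the law of $z$ is within $o(1)$ in total variation of its law under the Gaussian design with the same $R$. Stars denote quantities under that design. Condition on $\beta$ with $|\beta|^2\le2$ and $\max_j|\beta_j|\le p^{-1/2}\log p$, an event of probability tending to one. Let $\sigma^2=1-h^2$, let $\varphi_s$ be the $N(0,s^2I)$ density, and index the blocks by $l$. By symmetry, $x_l$ and $x_l^*$ have equal moments through order three.

Let $\nu(y)=\mathrm E\varphi_\sigma(y-\beta'x)$ be the density of one phenotype. Replace the blocks by Gaussian blocks one at a time, as in Lindeberg's method. The partial sums are uniformly sub-Gaussian and $|\varphi_\sigma^{(4)}(y)|\le Ke^{-|y|}$, so
$$|\nu(y)-\nu^*(y)|\le Ke^{-|y|}\sum_l|\beta_l|^4\le Ke^{-|y|}(\log p)^2/p.\tag{S8}$$
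Bound $(\sqrt\nu-\sqrt{\nu^*})^2$ by $(\nu-\nu^*)^2/\nu^*$ for $|y|\le(\log p)^{1/3}$, and by $|\nu-\nu^*|$ elsewhere. Its integral is then $o(1/p)$. Hence, the laws of $\phi$ and $\phi^*$ are within $o(1)$ in total variation.

Let $P_y$ be the density of $\theta x+\eta\zeta$ given that the phenotype is $y$, where $\theta=y/\sqrt n$. Given $\phi$, the rows are independent and can be replaced one at a time. It is therefore enough to show that
$$\int\nu(y)\|P_y-P_y^*\|_1\,dy=o(1/n).\tag{S9}$$
The region $|y|>\log p$ is negligible by sub-Gaussianity.

Let $|y|,|t|\le\log p$, and put $\vartheta=p^{-1/2}(\log p)^2$. Define
$$\psi_l=\mathrm Ee^{it\beta_l'x_l},\qquad F_l(w)=\frac{\mathrm E\{e^{it\beta_l'x_l}\varphi_\eta(w-\theta x_l)\}}{\psi_l\,\varphi_\eta(w)}.$$
Here, $\psi_l=1+O(\vartheta^2)$ and $\psi_l-\psi_l^*=O(\vartheta^4)$. Let $m_k=\mathrm E(e^{it\beta_l'x_l}x_l^{\otimes k})/\psi_l$. The identity $\int\varphi_\eta(w-v)\varphi_\eta(w-\tilde v)/\varphi_\eta(w)\,dw=e^{v'\tilde v/\eta^2}$ gives, in $L^2(\varphi_\eta)$,
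$$\|F_l-F_l^*\|^2=\sum_{k\ge1}\frac{(\theta/\eta)^{2k}}{k!}|m_k-m_k^*|^2.$$
Moment matching gives $|m_k-m_k^*|\le K\vartheta^{4-k}$ for $k\le3$. Also, $|m_k|^2+|m_k^*|^2\le K^kk!$ for all $k\ge1$, and $|m_1^*|\le K\vartheta$. Consequently,
$$\|F_l-F_l^*\|\le K\vartheta^4,\qquad\|F_l^*-1\|\le K\vartheta^2.$$

Both $F_l$ and $F_l^*$ have mean one. We can thus write $F_l=(1+\rho_l)F_l^*+e_l$, with $e_l\perp F_l^*$, $|\rho_l|\le K\vartheta^6$ and $\|e_l\|\le K\vartheta^4$. Let $F=\prod_lF_l$ and $\psi=\prod_l\psi_l$. By orthogonality,
$$\Big\|F-F^*\prod_l(1+\rho_l)\Big\|^2=\prod_l\big(|1+\rho_l|^2\|F_l^*\|^2+\|e_l\|^2\big)-\prod_l|1+\rho_l|^2\|F_l^*\|^2\le Kp\vartheta^8.$$
Since $|\prod_l(1+\rho_l)-1|\le Kp\vartheta^6$, the block estimates yield
$$\|F-F^*\|\le p^{-3/2+o(1)},\quad\|F^*-1\|\le p^{-1/2+o(1)},\quad|\psi-\psi^*|\le p^{-1+o(1)}.\tag{S10}$$

Fourier inversion, with $\theta$ held fixed, gives
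$$\nu(y)(P_y-\varphi_\eta)=\frac1{2\pi}\int e^{-ity-\sigma^2t^2/2}\,(\psi F-\psi)\,\varphi_\eta\,dt.$$
The product $\psi F$ is defined for all $t$, and $\|(\psi F-\psi)\varphi_\eta\|_1\le2$. Hence, $|t|>\log p$ contributes negligibly. By (S10), the left-hand side differs from its starred version by at most $p^{-3/2+o(1)}$ in $L^1$.

Finally, $P_y^*$ is Gaussian. Its mean has norm at most $p^{-1/2+o(1)}$, and its covariance differs from $\eta^2I$ by at most $p^{-1/2+o(1)}$ in Frobenius norm. Pinsker's inequality gives $\|P_y^*-\varphi_\eta\|_1\le p^{-1/2+o(1)}$. Now
$$\nu(P_y-P_y^*)=\{\nu(P_y-\varphi_\eta)-\nu^*(P_y^*-\varphi_\eta)\}+(\nu^*-\nu)(P_y^*-\varphi_\eta).$$
By (S8), both terms have $L^1$ norm at most $p^{-3/2+o(1)}$. Integration over $|y|\le\log p$ proves (S9). ∎

### S4. Proofs of Theorems 2 and 3

Let $a_0=\tau h^2$, $a=nh^2/p$ and $\tilde a=n(h^2+\delta)/p$. Under each heritability, draw $\lfloor p/d\rfloor$ LD blocks independently from the corresponding ensemble. Let the remaining SNPs be independent. Every resulting design is $(d-1)$-dependent.

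For Theorem 2, use Lemma 1 and put $C_0=d-1$. The complete blocks of $z^\circ$ then have the same joint law under the two priors. For Theorem 3, use Lemma 2 with $d=8$ and $L=\lceil20\log p\rceil$. The complete blocks then contribute at most $Kp(0.9)^L=o(1)$ to the total variation distance. In either case, the remaining SNPs contribute $O(d\delta)$. For small $\delta$ and large $p$, the two laws of $z^\circ$ are therefore within $1/4$.

Given an estimator $T$, let $\mathcal A=\{T\ge h^2+\delta/2\}$. Either $\mathcal A$ under the first prior, or its complement under the second, has $z^\circ$-probability at least $3/8$. The same is true for some realization of the LD matrix under that prior. For this design, Lemma 3 shows that $T(z)$ errs by at least $\delta/2$ with probability at least $c$. The argument applies equally to Gaussian designs. ∎

### S5. Proof of Lemma 4

Let $\tilde B$ be banded with bounded entries. With probability tending to one, the causal sets have size of order $p$. Given such sets, $\beta'\tilde B\gamma$ has variance $O(1/p)$. Its mean is $\rho_{\rm g}$ times the average of $\tilde B_{jj}$ over the shared causal SNPs. Thus,
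$$\beta'\tilde B\gamma=\rho_{\rm g}\,\mathrm{tr}(\tilde B)/p+O_{\rm P}(p^{-1/2}).\tag{S11}$$

Take $\eta=0$ and $(r,s)=(1,2)$; the case $r=s$ is that of two identical studies. Condition on effects of norm at most two. Let $x_i$ be the genotype of subject $i$, and put $U_i=x_i\phi_{1i}-R\beta$ and $V_i=x_i\phi_{2i}-R\gamma$. Then
$$z_1=\sqrt{n_1}R\beta+n_1^{-1/2}\sum_iU_i,\qquad z_2=\sqrt{n_2}R\gamma+n_2^{-1/2}\sum_iV_i.$$
Splitting the SNPs into residue classes modulo $C+1$ gives $\mathrm E(v'x)^8\le K|v|^8$. Hence, $U_i$ and $V_i$ have covariance matrices of bounded operator norm.

In $z_1'Bz_2$, the terms linear in $U_i$ or $V_i$ are therefore $O_{\rm P}(\sqrt p)$. For distinct subjects, $U_i'BV_k$ is centered, has variance $O(p)$, and is uncorrelated with all such terms except itself and $U_k'BV_i$. Their normalized sum is $O_{\rm P}(\sqrt p)$.

For shared subjects, the $U_i'BV_i$ are i.i.d. with second moment $O(p^2)$, so their normalized sum also fluctuates by $O_{\rm P}(\sqrt p)$. Since $\mathrm{var}(x'Bx)=O(p)$, each has mean $\mathrm{tr}(BR)(\beta'R\gamma+\rho_{\rm e})+O(\sqrt p)$. The remaining term is $\sqrt{n_1n_2}\,\beta'RBR\gamma$. Applying (S11) proves the result for $\eta=0$. The recording errors add $\eta^21_{r=s}\mathrm{tr}\,B+O_{\rm P}(\sqrt p)$. ∎

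### S6. Proofs of Theorems 1, 4 and 5

**Theorem 1.** The spectral density $\varsigma(t)=\sum_kr(k)e^{ikt}$ is nonnegative and has average one. Lemma 4, applied to shift matrices, gives $\|\hat s-s_a(\varsigma)\|_\infty=O_{\rm P}(p^{-1/2})$.

Let $\Psi(b)$ be the average of $g_b\{s_a(\varsigma)\}$ over $[-\pi,\pi]$, so that $\Psi(a)=1$. We have $\partial_bg_b=-g_b^2/(1+2bg_b)$. For $b\in[0,2]$, this is at most $-1/12$ on $\{\varsigma\ge1\}$, a set of positive measure. Thus, $\Psi'\le-c$. Each $g_b$ is 1-Lipschitz, so the definition of $\hat a$ gives $c|\hat a-a|\le2\|\hat s-s_a(\varsigma)\|_\infty$. ∎

**Theorem 4.** Independence of the haplotypes gives $\mathrm E(D_jD_k)=r_{jk}^2$. For Gaussian designs, the same identity follows from the formula for normal fourth moments. The sum in (2.1) has $O(p)$ terms of bounded variance, each dependent on $O(1)$ others. Since $\mu_2\ge1$, we obtain $\hat\mu_2=\mu_2+O_{\rm P}(p^{-1/2})$. Lemma 4 gives $z'z/p=1+\eta^2+a\mu_2+O_{\rm P}(p^{-1/2})$, and the result follows. ∎

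**Theorem 5.** The matrix $\hat B$ is banded, has bounded entries, and is independent of the z-scores. The same variance count gives
$$p^{-1}\mathrm{tr}(\hat BR)=O_{\rm P}(p^{-1/2}),\qquad p^{-1}\mathrm{tr}(\hat BR^2)=\mu_3-\mu_2^2+O_{\rm P}(p^{-1/2}).$$
By Lemma 4, applied conditionally on $\hat B$, we have $\Gamma_{rs}=a_{rs}(\mu_3-\mu_2^2)+O_{\rm P}(p^{-1/2})$. Since $a_{12}/a_{11}=\sqrt{n_2/n_1}\,\rho_{\rm g}/h_1^2$, Theorem 4 completes the proof. ∎
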